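\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\No}{\mathbb{N}^{*}}
\newcommand{\Spec}{\mathit{Spec}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\wit}{\mathit{wit}}
\newcommand{\minmod}{\mathbf{minmod}}

\begin{document}

\title{Padding and carries:\\ short proofs for natural density in SMT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Padding and carries}
\institute{}
\maketitle

\begin{abstract}
Toledo and Zohar related the combination properties of a theory to the natural density of the set of sizes of its finite models. We give short, self-contained proofs of their six main theorems, which concern one-sorted theories over the empty signature. Positive density bounds the $n$th size linearly in $n$. This yields stable infiniteness, the finite model property and a finite witness all at once. Theories of prescribed density come from a single formula, which records where a running sum passes an integer. The statements are unchanged, except that we make explicit a consistency assumption needed in the theorem on smoothness.
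\end{abstract}

\section{Introduction}

Suppose you want a solver for Satisfiability Modulo Theories (SMT) to use your theory alongside others. You may choose among the Nelson--Oppen~\cite{NO}, polite~\cite{RRZ,JB}, shiny~\cite{TinZar} and gentle~\cite{Fontaine} combination methods, and each comes with hypotheses for you to check. Toledo and Zohar~\cite{TZ} showed that you can sometimes check them by counting: find the proportion of positive integers that are sizes of models of your theory.

Their main results are six theorems about this density, for one-sorted theories over the empty signature. Theorem~1 says that positive density implies stable infiniteness, the finite model property and finite witnessability. Theorems~2--4 give properties that force the density to be $0$ or $1$. Theorems~5 and~6 determine the densities that occur with a computable minimal model function, and with a finite witness.

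We prove all six, with the same numbering. Two observations do the work.
\begin{itemize}
\item \emph{Padding.} If the density is positive, the $n$th model size lies between $n$ and $cn$ for some constant $c$. A model of that size is large enough for any satisfiable quantifier-free formula in $n$ variables, and small enough to be named by $cn$ further variables. This proves Theorem~1.
\item \emph{Carries.} If $q_n\in[0,1]$ and $q_n\to r$, the indices $n$ at which $\lfloor q_1+\dots+q_n\rfloor$ increases form a set of density $r$, because the count telescopes. Editing this set at the powers of two gives all the theories that Theorems~5 and~6 require.
\end{itemize}
The first replaces a case distinction on domination by computable sequences. The second replaces two inductive constructions and a limit lemma in~\cite{TZ}. It also gives a shorter proof of Jockusch and Schupp's description of the densities of computable sets~\cite{JS}. We use no result of either paper.

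Two points about the statements should be noted. The reals called computable in~\cite{TZ} are those usually called \emph{limit computable}; we keep the definition and use the usual name. Also, Theorem~3 requires the theory to have a model, which is left implicit in~\cite{TZ}.

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:main} proves the six theorems in full. Section~\ref{sec:nonempty} treats other one-sorted signatures. Section~\ref{sec:related} compares the proofs with earlier ones. The appendices contain side results, on which the six theorems do not depend.

\section{Preliminaries}\label{sec:prelim}

We write $\No=\N\setminus\{0\}$, and $[a,b]$ for the integers from $a$ to $b$, except that $[0,1]$ is the real interval.

\subsection{First-order logic}

Signatures are countable, have one sort, and contain equality. The \emph{empty} signature $\Sigma_1$ contains nothing else. Formulas are built from atoms, so the set $\vars(\phi)$ of variables of a $\Sigma_1$-formula $\phi$ is non-empty. An \emph{interpretation} is a non-empty structure together with values for the variables. Its \emph{size} is the cardinality of its domain.

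A \emph{theory} $\T$ is given by an arbitrary set of sentences, and its \emph{models} are the interpretations satisfying them. Reassigning variables turns models into models. The theory is \emph{consistent} if it has a model, and $\phi$ is \emph{$\T$-satisfiable} if it holds in some model. The \emph{spectrum} $\Spec(\T)$ is the set of sizes of finite models, and $\Spec(\T,\phi)$ is the set of sizes of those satisfying $\phi$.

The formula $D_n$ says that $y_1,\dots,y_n$ are pairwise distinct, with $D_1$ being $y_1=y_1$. The $y_i$ are always the first variables not otherwise in use. The sentence $\psi_{=n}$ says that there are exactly $n$ elements. Every $S\subseteq\No$ is the spectrum of a $\Sigma_1$-theory, namely the theory $\T_S$ with axioms $\neg\psi_{=n}$ for $n\in\No\setminus S$.

We use two textbook facts~\cite{Hodges}. A set of formulas satisfied in arbitrarily large finite interpretations is satisfied in an infinite one (compactness). It is satisfied in one infinite size only if it is satisfied in all of them (L\"owenheim--Skolem).

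\subsection{Number theory}

The \emph{natural density} of $S\subseteq\No$ is $\mu(S)=\lim_{n\to\infty}|S\cap[1,n]|/n$, when the limit exists. Finite sets have density $0$, and cofinite sets have density $1$. Put $\mu(\T)=\mu(\Spec(\T))$ and $\mu(\T,\phi)=\mu(\Spec(\T,\phi))$.

A real is \emph{limit computable} if it is the limit of a computable sequence of rationals, with no condition on the rate of convergence. This is Definition~1 of~\cite{TZ}. We also recall Ces\`aro's lemma: if $q_n\to r$, then $(q_1+\dots+q_n)/n\to r$.

\subsection{Theory combination}

Here $\phi$ ranges over quantifier-free formulas.

A theory $\T$ is \textbf{stably infinite} if each $\T$-satisfiable $\phi$ holds in an infinite model. It has the \textbf{finite model property} if each such $\phi$ holds in a finite model. It is \textbf{smooth} if a formula $\phi$ that holds in a model also holds in models of all greater sizes.

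It is \textbf{finitely witnessable} if it has a \emph{witness}. This is a computable map $\wit$ from quantifier-free formulas to quantifier-free formulas such that, for all $\phi$:
\begin{enumerate}
\item[(I)] $\phi$ and $\exists\bar y.\,\wit(\phi)$ hold in the same models, where $\bar y$ lists the variables of $\wit(\phi)$ that are not in $\phi$;
\item[(II)] if $\wit(\phi)$ is $\T$-satisfiable, it holds in a model each of whose elements is the value of a variable of $\wit(\phi)$.
\end{enumerate}
An \emph{arrangement} $\delta_V$ is a conjunction of equalities and disequalities specifying a partition of a finite set $V$ of variables. A witness is \emph{strong} if (II) also holds with $\wit(\phi)\wedge\delta_V$ in place of $\wit(\phi)$, for every $\delta_V$. In that case $\T$ is \textbf{strongly finitely witnessable}.

A \textbf{minimal model function} $\minmod$ maps each $\phi$ into $\N\cup\{\aleph_0\}$. On a $\T$-satisfiable $\phi$ it returns the least size of a model satisfying $\phi$; elsewhere its value is arbitrary.

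Finally, $\T$ is \textbf{gentle} if an algorithm, given $\phi$, returns a finite set $F\subseteq\No$ and a correct one of the following two claims: the sizes of the models satisfying $\phi$ are exactly the members of $F$; or $\Spec(\T,\phi)=\No\setminus F$.

\section{Theory combination and natural density}\label{sec:main}

Over the empty signature, only the size of an interpretation matters.

\begin{lemma}\label{lem:size}
For each satisfiable quantifier-free $\Sigma_1$-formula $\phi$ there is a number $m(\phi)\le|\vars(\phi)|$ such that an interpretation satisfies $\phi$, after some reassignment of $\vars(\phi)$, if and only if its size is at least $m(\phi)$. Satisfiability and $m(\phi)$ are computable from $\phi$.
\end{lemma}

\begin{proof}
The truth of $\phi$ depends only on the partition of $\vars(\phi)$ into classes with equal values. A partition with $k$ classes can be realized in exactly the domains with at least $k$ elements. Try all partitions, and let $m(\phi)$ be the least number of classes in one that makes $\phi$ true.\qed
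\end{proof}

\subsection{Sufficient conditions}

Say that $S\subseteq\No$ has \emph{computably bounded gaps} if there is a computable $b:\No\to\No$ such that $S$ meets $[n,b(n)]$ for every $n\ge1$.

\begin{lemma}[Padding]\label{lem:pad}
A $\Sigma_1$-theory $\T$ whose spectrum has computably bounded gaps is stably infinite, has the finite model property, and is finitely witnessable.
\end{lemma}

\begin{proof}
Let $b$ bound the gaps. For a quantifier-free $\phi$ with $n$ variables, put
\[
\wit(\phi)=\phi\wedge\bigwedge_{i=1}^{b(n)}y_i=y_i .
\]
This map is computable and satisfies (I). Suppose $\phi$ is $\T$-satisfiable, and take a model with size in $[n,b(n)]$. By Lemma~\ref{lem:size} we can make $\phi$ true in it, and we can assign $y_1,\dots,y_{b(n)}$ so as to cover its domain. This gives (II) and the finite model property. As the spectrum is unbounded, compactness gives an infinite model, and Lemma~\ref{lem:size} makes $\phi$ true there too.\qed
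\end{proof}

\begin{theorem}\label{thm:positive}
Let $\T$ be a $\Sigma_1$-theory such that $\mu(\T)$ exists and is positive. Then $\T$ is stably infinite, has the finite model property, and is finitely witnessable.
\end{theorem}

\begin{proof}
The spectrum is infinite; list it as $s_1<s_2<\cdots$. Exactly $n$ of its elements are at most $s_n$, so $n/s_n\to\mu(\T)>0$. Hence $s_n/n$ is bounded by an integer $c$, and $n\le s_n\le cn$ for all $n$. Apply Lemma~\ref{lem:pad} with $b(n)=cn$.\qed
\end{proof}

The constant $c$ is written into the program for the witness; it need not be computed from the axioms. The same proof works if the lower density $\liminf_n|\Spec(\T)\cap[1,n]|/n$ is positive.

\begin{example}
If $S$ is the set of positive even numbers, then $c=2$, and $2n$ extra variables give a witness for $\T_S$. The same witness works if $S$ is the set of powers of two, which has density $0$. So the converse of Theorem~\ref{thm:positive} fails.
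\end{example}

\subsection{Necessary conditions}

In the proofs of the necessary conditions, $\phi$ is the formula $x=x$ and $S$ is $\Spec(\T,\phi)=\Spec(\T)$. We keep the letter $\phi$ because Section~\ref{sec:nonempty} reuses these proofs for other formulas and signatures.

\subsubsection{Gentleness.}
This case is immediate, as it is in~\cite{TZ}.

\begin{theorem}\label{thm:gentle}
If a $\Sigma_1$-theory $\T$ is gentle, then $\mu(\T)$ exists and is $0$ or $1$.
\end{theorem}

\begin{proof}
By definition, $S$ is finite or cofinite.\qed
\end{proof}

\subsubsection{Smoothness and finite model property.}
An inconsistent theory has both properties vacuously, yet has density $0$. It must therefore be excluded.

\begin{theorem}\label{thm:smooth}
If a consistent $\Sigma_1$-theory $\T$ is smooth and has the finite model property, then $\mu(\T)$ exists and is $1$.
\end{theorem}

\begin{proof}
As $\phi$ is $\T$-satisfiable, the finite model property makes $S$ non-empty. Smoothness makes it upward closed, so it is cofinite.\qed
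\end{proof}

\subsubsection{Strong finite witnessability.}
An arrangement can prescribe the size of a model exactly. This argument comes from~\cite{CADE}.

\begin{lemma}\label{lem:name}
Let $\wit$ be a strong witness for a theory $\T$, and let $\phi$ be quantifier-free. Let $\A$ be a model of $\T$ satisfying $\wit(\phi)$, in which the variables of $\wit(\phi)$ take $j$ values. Then every positive integer $k$ between $j$ and the size of $\A$ lies in $\Spec(\T,\phi)$.
\end{lemma}

\begin{proof}
Assign $k-j$ fresh variables to $k-j$ further elements of $\A$. Let $V$ consist of these variables and those of $\wit(\phi)$, and let $\delta_V$ be the arrangement now true in $\A$. It has $k$ classes. Since $\wit$ is strong, $\wit(\phi)\wedge\delta_V$ holds in a model whose elements are the values of $V$. This model has size $k$, and satisfies $\phi$ by (I).\qed
\end{proof}

\begin{theorem}\label{thm:strong}
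If a $\Sigma_1$-theory $\T$ is strongly finitely witnessable, then $\mu(\T)$ exists and is $0$ or $1$.
\end{theorem}

\begin{proof}
Suppose $S$ is infinite, and let $k>|\vars(\wit(\phi))|$. Some model of size at least $k$ satisfies $\phi$. By (I) it satisfies $\wit(\phi)$ after a reassignment, so $k\in S$ by Lemma~\ref{lem:name}. Thus $S$ is finite or cofinite.\qed
\end{proof}

\subsubsection{Computability of minimal model functions.}
We first translate this property into a property of the spectrum.

\begin{proposition}\label{prop:minmod}
A $\Sigma_1$-theory $\T$ has a computable minimal model function if and only if its spectrum is computable.
\end{proposition}

\begin{proof}
Suppose $\minmod$ is computable. If $S$ is finite, it is computable. Otherwise every $\phi\wedge D_n$ is $\T$-satisfiable, and
\[
n\in S\iff\minmod(\phi\wedge D_n)=n .
\]

Conversely, suppose $S$ is computable. On input $\chi$, return the least element of $S$ that is at least $m(\chi)$. If $\chi$ is unsatisfiable or there is no such element, return $\aleph_0$. This is effective: the search ends if $S$ is infinite, and otherwise $S$ is a fixed finite list. It is correct by Lemma~\ref{lem:size} and L\"owenheim--Skolem.\qed
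\end{proof}

The next lemma is the only construction we need. Think of adding up the numbers $q_n$ and noting each carry into the integer part.

\begin{lemma}[Carries]\label{lem:carry}
Let $q_1,q_2,\ldots\in[0,1]$ converge to $r$, and put $\sigma_n=q_1+\dots+q_n$, with $\sigma_0=0$. For $X\subseteq\N$, define
\begin{align*}
C&=\{n\ge1:\lfloor\sigma_n\rfloor>\lfloor\sigma_{n-1}\rfloor\},\\
C[X]&=\bigl(C\setminus\{2^k:k\in\N\}\bigr)\cup\{2^k:k\in X\}.
\end{align*}
Then $C$ and $C[X]$ have density $r$.
\end{lemma}

\begin{proof}
Each difference $\lfloor\sigma_n\rfloor-\lfloor\sigma_{n-1}\rfloor$ is $0$ or $1$, so $|C\cap[1,n]|=\lfloor\sigma_n\rfloor$. By Ces\`aro's lemma, $\lfloor\sigma_n\rfloor/n\to r$. Passing to $C[X]$ changes the count by at most $1+\log_2n$.\qed
\end{proof}

Let $E=\{0,2,4,\dots\}$. If $E\subseteq X$, then $C[X]$ contains every power of $4$ and so meets every interval $[n,4n]$. By Lemma~\ref{lem:pad},
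\begin{equation}\label{eq:E}
\begin{gathered}
\text{if $E\subseteq X$, then $\T_{C[X]}$ is finitely witnessable}\\
\text{and has the finite model property.}
\end{gathered}
\end{equation}

\begin{example}
With $q_n=2/5$ for all $n$, we get $C=\{3,5,8,10,13,15,18,\dots\}$ and $C[E]=\{1,3,4,5,10,13,15,16,18,\dots\}$.
\end{example}

\begin{theorem}\label{thm:minmod}
If a $\Sigma_1$-theory $\T$ has a computable minimal model function and $\mu(\T)$ exists, then $\mu(\T)$ is limit computable. Conversely, every limit computable $r\in[0,1]$ is the density of a $\Sigma_1$-theory that has a computable minimal model function and the finite model property, and is not smooth.
\end{theorem}

\begin{proof}
For the first claim, $S$ is computable by Proposition~\ref{prop:minmod}. So the rationals $|S\cap[1,n]|/n$ form a computable sequence, whose limit is $\mu(\T)$.

For the second, take a computable sequence of rationals $q_n\to r$. Replacing $q_n$ by $\max(0,\min(1,q_n))$, we may assume $q_n\in[0,1]$. The set $C[E]$ is then computable and has density $r$. So $\T_{C[E]}$ has a computable minimal model function by Proposition~\ref{prop:minmod}, and the finite model property by~\eqref{eq:E}. It is not smooth, since it has a model of size $1$ and none of size $2$.\qed
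\end{proof}

\subsubsection{Finite witnessability.}
The odd powers of two are still free, and we use them to make the spectrum non-computable.

\begin{theorem}\label{thm:witness}
Every real $r\in[0,1]$ is the density of a finitely witnessable $\Sigma_1$-theory that has no computable minimal model function.
\end{theorem}

\begin{proof}
Take $q_n=r$ for all $n$. Let $H\subseteq\N$ be a non-computable set, and put $X=E\cup\{2k+1:k\in H\}$. The theory $\T_{C[X]}$ has density $r$ by Lemma~\ref{lem:carry}, and is finitely witnessable by~\eqref{eq:E}. Its spectrum is not computable, since $k\in H$ if and only if $2^{2k+1}\in C[X]$. Proposition~\ref{prop:minmod} finishes the proof.\qed
\end{proof}

\subsubsection{Summary.}
The same lemmas recover the classification in~\cite[Table~1]{TZ}. We abbreviate stable infiniteness by SI, smoothness by SM, finite witnessability by FW and its strong form by SW. Further, FM is the finite model property, CF is having a computable minimal model function, and G is gentleness.

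\begin{corollary}\label{cor:table}
Every consistent $\Sigma_1$-theory falls under exactly one row of Table~\ref{tab}. The last column gives exactly the densities attained by those theories of the row whose density exists.
\end{corollary}

The proof is in Appendix~\ref{app:table}. Two entries differ from~\cite{TZ}. Row~3 there also allows density $0$, but the example offered, with sizes $1$ and $3$ only, is not stably infinite. Row~8 there lacks FM, which follows from FW.

\begin{table}[t]
\centering
\begin{tabular}{|c||c|c|c|c|c|c|c||l|c|}
\hline
 & SI & SM & FW & SW & FM & CF & G & Spectrum & Densities\\
\hline\hline
1 & T&T&T&T&T&T&T & infinite interval & $1$\\
2 & T&T&F&F&F&T&F & empty & $0$\\
3 & T&F&T&F&T&T&T & cofinite, not an interval & $1$\\
4 & T&F&T&F&T&T&F & computable, neither finite nor cofinite & $L$\\
5 & T&F&T&F&T&F&F & not computable, with c.b.\ gaps & $[0,1]$\\
6 & T&F&F&F&T&F&F & infinite, without c.b.\ gaps & $0$\\
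7 & T&F&F&F&F&T&F & finite, non-empty & $0$\\
\hline
8 & F&F&T&T&T&T&T & finite interval & $0$\\
9 & F&F&T&F&T&T&T & finite, not an interval & $0$\\
\hline
\end{tabular}
\medskip
\caption{Consistent $\Sigma_1$-theories. Those in rows 1--7 have an infinite model, and those in rows 8--9 do not. Here ``c.b.''\ means computably bounded, and $L$ is the set of limit computable reals in $[0,1]$.}\label{tab}
\end{table}

\section{Non-empty signatures}\label{sec:nonempty}

The extensions in~\cite[Section~4]{TZ} need no new argument.

\begin{theorem}
Let $\T$ be a theory over any countable one-sorted signature, and let $\phi$ range over the $\T$-satisfiable quantifier-free formulas.
\begin{enumerate}
\item If every $\mu(\T,\phi)$ exists and is positive, then $\T$ is stably infinite and has the finite model property.
\item If $\T$ is gentle or strongly finitely witnessable, then every $\mu(\T,\phi)$ exists and is $0$ or $1$.
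\item If $\T$ is smooth and has the finite model property, then every $\mu(\T,\phi)$ exists and is $1$.
\item If $\T$ has a computable minimal model function, then each $\Spec(\T,\phi)$ is computable, and $\mu(\T,\phi)$ is limit computable whenever it exists.
\end{enumerate}
\end{theorem}

\begin{proof}
In item~1, each $\phi$ holds in arbitrarily large finite models, and so also in an infinite one. For items 2--4, take $S=\Spec(\T,\phi)$ in the proofs of Theorems~\ref{thm:gentle}--\ref{thm:strong} and of the first halves of Proposition~\ref{prop:minmod} and Theorem~\ref{thm:minmod}. None of these uses the emptiness of the signature.\qed
\end{proof}

The existence claims in that section follow from Theorems~\ref{thm:minmod} and~\ref{thm:witness}, with $x=x$ as the formula. Finite witnessability cannot be added to item~1; see~\cite[Example~23]{TZ}.

\section{Related work and conclusion}\label{sec:related}

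Positive density enters our proofs only through a linear bound on gaps. A prescribed density is obtained only through a telescoping sum. We close by separating these steps from what we have borrowed.

\subsection{Related work}

\emph{Density and theory combination.}
The six theorems and Proposition~\ref{prop:minmod} are due to Toledo and Zohar~\cite{TZ}. So are the padding witness, the substance of Lemma~\ref{lem:size}, and the proofs of Theorems~\ref{thm:gentle} and~\ref{thm:smooth}.

Their proof of Theorem~\ref{thm:positive} obtains the first two conclusions from separate boundedness lemmas. For the third, it asks whether $s_n$ is dominated by a computable sequence, and refutes the negative answer along a subsequence with $s_n>n^2$. The bound $s_n\le cn$ makes these steps unnecessary and gives an explicit witness.

Their proofs of Theorems~\ref{thm:minmod} and~\ref{thm:witness} use two inductively defined block constructions and a lemma on limits of mediants. They treat separately the cases $r\in\{0,1\}$, $r$ limit computable, and $r$ not limit computable. Lemma~\ref{lem:carry} covers all of these. It also avoids a gap in the mediant lemma, described in Appendix~\ref{app:mediant}.

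\emph{Densities of computable sets.}
Jockusch and Schupp~\cite[Theorem~2.21]{JS} proved that these are exactly the limit computable reals in $[0,1]$; see~\cite{DJS} for refinements. That is the arithmetic content of Theorem~\ref{thm:minmod}. Their construction runs in stages. At each stage it either adds or omits integers until the current proportion crosses the next approximation, and the proportions between stages are then interpolated. The set $C$ needs no stages, cases or interpolation, since its counting function is known exactly.

Coding a set into the powers of two is a standard device, which they also use. In computability terms, the proof of Theorem~\ref{thm:positive} contains the familiar fact that a set of positive density is not hyperimmune.

\emph{Rounding.}
Taking differences of rounded partial sums is an old idea. With constant $q_n$ it produces the mechanical words~\cite[Chapter~2]{Lothaire}, which are closely related to Beatty sequences. With varying $q_n$ it underlies systematic sampling~\cite{Madow}. We claim only its use here.

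\emph{Theory combination properties.}
Their Boolean combinations are classified in~\cite{CADE,FroCoS,LPAR}. Lemma~\ref{lem:name} isolates the argument behind~\cite[Theorem~7]{CADE}, which also appears in the appendix of~\cite{TZ}. The formulas $\phi\wedge D_n$ are used in~\cite{TZ} to enumerate a spectrum recursively, whereas Proposition~\ref{prop:minmod} makes a single query. Later work studies spectra as a means of deciding which theories can be combined~\cite{POPL,Shiny}. Our wording of gentleness follows~\cite{POPL}.

\subsection{Future work: many-sorted theories}

We have not treated several sorts, for which the choice of a density is left open in~\cite{TZ}. Lemma~\ref{lem:pad} suggests a test for candidate definitions. One can ask whether positive density gives, for each $n$, a model in which every sort has at least $n$ elements and at most a computably bounded number.

\appendix

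\section{Proof of Corollary~\ref{cor:table}}\label{app:table}

Let $\T$ be a consistent $\Sigma_1$-theory with spectrum $S$. By the definitions, SW implies FW, and each of FW and G implies FM. By Lemma~\ref{lem:size}, SI holds exactly when $\T$ has an infinite model. By the same lemma and L\"owenheim--Skolem, SM holds exactly when $\T$ has an infinite model and $S$ is upward closed.

We claim that SW holds exactly when FM holds and $S$ is an interval. Assume SW, and let $a<k<n$ with $a,n\in S$. By (I), $\wit(x=x)$ holds in a model of size $a$. Being quantifier-free, it also holds in a model of size $n$ with its variables taking at most $a$ values. Lemma~\ref{lem:name} gives $k\in S$.

Conversely, assume FM and let $S$ be an interval with least element $a$. Put $\wit(\phi)=\phi\wedge D_a$, which satisfies (I). If $\wit(\phi)\wedge\delta_V$ is $\T$-satisfiable, it holds in a finite model, say of size $n$. Its variables take $k$ values with $a\le k\le n$, so $k\in S$. Those values therefore form a model, in which the formula still holds. The same applies with $\delta_V$ omitted, so $\wit$ is a strong witness.

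\medskip\noindent\emph{Case 1: $\T$ has no infinite model.}
By compactness $S$ is finite, so the density is $0$. SI and SM fail, and FM holds. Proposition~\ref{prop:minmod} gives CF, Lemma~\ref{lem:size} gives G, and padding with $\max S$ variables gives FW. By the claim we are in row~8 or row~9. The axioms $\psi_{=1}$ and $\psi_{=1}\vee\psi_{=3}$ give examples of each.

\medskip\noindent\emph{Case 2: $\T$ has an infinite model and $S$ is finite.}
The density is $0$, and SI and CF hold. For large $n$, the formula $D_n$ refutes FM, and hence FW, SW and G. SM holds exactly when $S$ is empty. We are in row~2 or row~7, with examples $\T_{\emptyset}$ and $\T_{\{1\}}$.

\medskip\noindent\emph{Case 3: $S$ is infinite.}
SI and FM hold by compactness and Lemma~\ref{lem:size}. Moreover:
\begin{enumerate}
\item[(a)] SM and SW each hold exactly when $S$ is an interval, as shown above.
\item[(b)] G holds exactly when $S$ is cofinite, by the definition and Lemma~\ref{lem:size}.
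\item[(c)] CF holds exactly when $S$ is computable, by Proposition~\ref{prop:minmod}.
\item[(d)] FW holds exactly when $S$ has computably bounded gaps. One direction is Lemma~\ref{lem:pad}. For the other, (I) and (II) give a model of $D_n$ of size at most $b(n)=|\vars(\wit(D_n))|$.
\end{enumerate}
For infinite $S$, each of these four conditions implies the next. This leaves rows 1, 3, 4, 5 and~6.

In rows 1 and~3 the density is $1$, with examples $\T_{\No}$ and $\T_{\No\setminus\{2\}}$. Row~4 follows from Theorem~\ref{thm:minmod}, as $C[E]$ is neither finite nor cofinite. Row~5 follows from Theorem~\ref{thm:witness}.

In row~6, Theorem~\ref{thm:positive} excludes positive density. For an example, list the total computable functions $\No\to\No$ as $b_1,b_2,\dots$, and put $t_0=1$ and $t_k=2t_{k-1}+b_k(t_{k-1}+1)$. The set $\{t_0,t_1,\dots\}$ misses $[n,b_k(n)]$ for $n=t_{k-1}+1$, so no $b_k$ bounds its gaps. It has density $0$ because $t_k\ge2^k$.\qed

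\section{A remark on mediants}\label{app:mediant}

Definition~2 of~\cite{TZ} cuts $\No$ into consecutive blocks of lengths $b_0,b_1,\dots$ and keeps the first $a_n$ elements of block $n$. The mediant lemma in the appendix of that paper asserts, in effect, that the resulting set has density $r$ whenever $a_n/b_n\to r\in(0,1)$.

This fails when the blocks grow quickly. Suppose $b_{n+1}=10b_n$, as in the proof of Theorem~6 there when $r$ is not limit computable. Put $A_n=a_0+\dots+a_n$ and $B_n=b_0+\dots+b_n$. Then $b_{n+1}/B_n\to9$, and the proportion kept up to $B_n$ is $A_n/B_n\to r$. But the proportion kept up to $B_n+a_{n+1}$ is
\[
\frac{A_n+a_{n+1}}{B_n+a_{n+1}}\longrightarrow\frac{10r}{1+9r}\ne r .
\]
So the set has no density. The statements of Theorems~\ref{thm:minmod} and~\ref{thm:witness} are unaffected, as the proofs in Section~\ref{sec:main} show.

\end{document}
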